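# Three Parameters per Linear Region: The Expressive Power of ReLU Networks in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2023 Holstermann proposed to measure a ReLU network by the largest $k$ such that its design can calculate every piecewise affine function with $k$ linear regions [Hol23]. On an interval this expressive power has the order of the number of parameters [DDF+22]. In the plane, a theorem of Zanotti gives a lower bound of the order of the number of neurons [Zan25].

How many parameters does a linear region in the plane really cost? Its affine function has three coefficients, but the network also has to know where the region lies. And how wide must a network be for this expressive power to grow without bound with the depth?

We prove that the cost is asymptotically exactly three. A fully connected network with two inputs and $\mathcal P$ parameters has expressive power $(\frac13-o(1))\mathcal P$ when its width and depth tend to infinity, at any relative speed. We also show that for $n_0$ inputs the critical width is exactly $2n_0$.

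## 1 Introduction

This paper compares the number of parameters of a neural network with the complexity of the functions it is guaranteed to calculate. We begin with the definitions.

**Definition 1.1** ([Hol23], Definitions 1.1–1.5). A *network* of design $\mathbf n=(n_0,\dots,n_{L+1})$ calculates
$$f_L\circ\operatorname{ReLU}\circ f_{L-1}\circ\dots\circ\operatorname{ReLU}\circ f_0,$$
where the maps $f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i+1}}$ are affine. A *linear region* of a function is a maximal connected open set on which it is affine. A continuous function is *piecewise affine* if it has finitely many linear regions and their closures cover $\mathbb R^{n_0}$.

Linear regions may be unbounded or non-convex, and they may have holes.

**Definition 1.2** ([Hol23], Definition 1.10). The *expressive power* $\mathcal E(\mathbf n)$ is the largest $k$ such that networks of design $\mathbf n$ calculate all piecewise affine functions with at most $k$ linear regions.

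Throughout, $\mathbf n=(n_0,W,\dots,W,1)$ has $L$ hidden layers of width $W$. Its number of weights and biases is
$$\mathcal P(\mathbf n)=(L-1)W^2+(L+n_0+1)W+1.$$

For one input, Daubechies, DeVore, Foucart, Hanin and Petrova showed that a constant number of parameters per linear region suffices on an interval ([DDF+22], Theorem 3.1). Hong and Kratsios studied how efficiently the parameters can be used on the line [HK24].

For two inputs, Theorem 1.13 of [Hol23] uses $O(k^9)$ neurons for a compactly supported function with $k$ regions. Other constructions use $O(k^3)$ neurons [KMPS23], or $O(k^2)$ if the regions are convex [CGR22]. The strongest published result known to us is due to Zanotti ([Zan25], Theorem 1.2). It writes a function with $k$ polygonal pieces as a sum of $9k$ terms
$$\pm\max\{\ell_1,\pm\max\{\ell_2,\ell_3\}\},\qquad \ell_1,\ell_2,\ell_3\text{ affine}.\tag{1}$$
Spreading these terms over the layers gives a lower bound for $\mathcal E(\mathbf n)$ of order $WL$, and leaves almost all weights of a wide network equal to zero. Our main result gains a factor of order $W$ and determines the leading constant.

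**Theorem 1.3.** *There is an absolute constant $C$ such that for $n_0=2$ and all $W,L$ we have*
$$\Bigl(1-C\bigl(W^{-1/4}+L^{-1/5}\bigr)\Bigr)\frac{\mathcal P(\mathbf n)}3\le\mathcal E(\mathbf n)\le\frac{\mathcal P(\mathbf n)}3.$$

Merely listing $k$ affine functions takes $3k$ numbers. Thus finding the right region, fitting the regions together and passing data through the layers cost nothing to first order. In particular, two wide and deep designs with the same number of parameters have asymptotically the same $\mathcal E(\mathbf n)$. The maximal number of linear regions behaves very differently, since it is polynomial in $W$ and exponential in $L$.

The representation is exact on all of $\mathbb R^2$. As in Definition 1.2, the size of the weights is not restricted. We do not claim that the exponents in the error term are optimal.

In the proof we cut the function into small clusters of regions. The weight matrices serve as a memory in which almost every affine function is stored only once. A much smaller network finds the address of the relevant cluster, and another one assembles the function from the values that were read. An address is a discontinuous function of the input, so we multiply all discrete data by a piecewise linear scale that vanishes between the clusters.

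Several ingredients have precedents. Planar separators are used in [BCH+12] to make point location structures negligible in size. A layer serves two consecutive weight matrices in [HK24]. Digit extraction comes from [BMM98], a coarse function with an encoded correction appears in [Yar18], and networks are built from hat functions in [HLXZ20] and [Hol23].

Theorem 1.3 says nothing about narrow networks. Width $n_0+3$ suffices for all piecewise affine functions on a cube [Han19], and width $2n_0+6$ for the compactly supported ones [Hol23]. On the whole space we can give the exact threshold in every dimension.

**Theorem 1.4.** *Fix $n_0$ and $W$. If $W\ge2n_0$, then $\mathcal E(\mathbf n)\to\infty$ as $L\to\infty$. If $W<2n_0$, then $\mathcal E(\mathbf n)$ is bounded by a constant depending only on $n_0$.*

For $n_0=1$ this corrects the claim in Section 3.1 of [Hol23] that width $2$ is insufficient. We explain the discrepancy in Section 5. In the plane we obtain the order of $\mathcal E(\mathbf n)$ for every width.

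**Corollary 1.4.1** (Width Dichotomy). *Let $n_0=2$ and let $L$ exceed a suitable absolute constant. Then $\mathcal E(\mathbf n)=O(1)$ for $W\le3$, and $\mathcal E(\mathbf n)=\Theta(W^2L)$ uniformly for $W\ge4$.*

Constants in $O(\cdot)$ are absolute. Widths and depths are upper bounds, because we can add idle neurons and can carry a number through a layer using $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$.

## 2 Decomposing Piecewise Affine Functions

### 2.1 Triangulations

Homogeneous coordinates let us treat bounded and unbounded regions alike. Put
$$H=\{z\in\mathbb R^3:z_3\ge0\},\qquad \Sigma=\{z\in H:\|z\|_1=1\}.$$
The set $\Sigma$ is a topological disc made of four flat triangular *faces*. In a *triangulation* of $\Sigma$ we require every triangle to lie in a face.

**Definition 2.1.** Let $\mathcal T(m)$ be the set of functions $F:H\to\mathbb R$ that are linear on the cone over each triangle of some triangulation with at most $m$ vertices. For a given triangulation, the *hat function* $\phi_v$ is the function of this kind with value $1$ at the vertex $v$ and $0$ at all other vertices.

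We have $F=\sum_vF(v)\phi_v$ and $z=\sum_v\phi_v(z)v$. We will also use the max-min representation.

**Theorem 2.2** ([Ovc02]). *Let $F$ be continuous on a closed convex set with non-empty interior. Suppose this set is a finite union of polyhedra, on each of which $F$ equals one of the affine functions $\ell_1,\dots,\ell_n$. Then $F=\max_i\min_{j\in I_i}\ell_j$ for some family of sets $I_i\subseteq\{1,\dots,n\}$.*

Say that two segments *cross* if they meet in a single point that is interior to both. Let $\Gamma$ be a family of segments, each lying in a face. A function *bends only along* $\Gamma$ if its restriction to $\Sigma$ is locally affine outside these segments and the sides of the faces.

**Lemma 2.3.** *If a continuous, positively homogeneous function on $H$ bends only along $n$ pairwise non-crossing segments, then it belongs to $\mathcal T(2n+5)$.*

*Proof.* The segments and the sides of the faces form a plane graph. Its vertices are the endpoints of the segments and the five corners of $\Sigma$. In each face, complete this graph to a triangulation without adding vertices. The function is affine on every resulting triangle. ∎

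This lets us pass from linear regions to triangles at the cost of a constant factor.

**Lemma 2.4.** *If $f:\mathbb R^2\to\mathbb R$ is piecewise affine with $k$ linear regions, then $f(x)=F(x,1)$ for some $F\in\mathcal T(18k+5)$.*

*Proof.* By continuity, $f$ is affine on each cell of the arrangement of the lines on which two of its distinct affine functions agree. Apply Theorem 2.2 and replace each affine function by the corresponding linear form on $\mathbb R^3$. This gives a continuous, positively homogeneous $F$ with $F(x,1)=f(x)$.

The points where $f$ is not locally affine form a plane graph, and the components of its complement are the linear regions. Take as vertices $\infty$ and the points where this graph is not locally a straight line. A finite vertex cannot have degree $0$ or $1$, since a punctured or slit disc is connected. It cannot have degree $2$, since affine functions that agree on two non-collinear segments coincide.

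If there are $V$ finite vertices and $E$ edges, we therefore have $3V\le2E$. Euler's formula gives $(V+1)-E+k\ge2$, so $E\le3k$. The coordinate axes cut each edge into at most three parts. Projecting these parts radially from the plane $z_3=1$ to $\Sigma$ gives at most $9k$ non-crossing segments. Now apply Lemma 2.3. ∎

A vertex may have very many neighbours, and no subdivision can change that. However, we can make its hat function simple.

**Lemma 2.5.** *Every triangulation with $m$ vertices has a refinement with $O(m)$ vertices and the following property. For each vertex $v$ there is a family $\Gamma_v$ of $O(1)$ segments covering $v$, each a union of edges, such that $\phi_v$ bends only along $\Gamma_v$. No two segments of $\bigcup_v\Gamma_v$ cross.*

*Proof.* For each old vertex $v$ put $D_v=\{z\in\Sigma:\|z-v\|_1\le\delta\}$. Choose $\delta$ so small that these sets are disjoint and $D_v$ meets only old simplices containing $v$.

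For an old triangle $T\ni v$, the set $T\cap D_v$ is a convex polygon with $O(1)$ corners. Triangulate it by joining $v$ to its other corners. What remains of $T$ is a simple polygon with $O(1)$ corners, which we triangulate without further vertices.

A new vertex $v$ lies in at most two old triangles, so it has bounded degree. Let $\Gamma_v$ consist of the edges of the triangles containing it.

For an old vertex $v$ we have
$$\phi_v(z)=\max\{0,1-\|z-v\|_1/\delta\}\qquad\text{on }\Sigma.$$
The intersection of $D_v$ with a face containing $v$ is a convex polygon with $O(1)$ corners. Let $\Gamma_v$ consist of the sides of these polygons and the edges joining $v$ to their corners.

A single edge cannot cross a union of edges. The remaining segments are sides of convex polygons with disjoint interiors, so they do not cross either. ∎

We call such a triangulation *tame*. By Lemma 2.3 its hat functions lie in $\mathcal T(O(1))$. Theorem 2.2 therefore gives an absolute constant $\beta$ such that every real multiple of one of them has the form
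$$\max_{i\le\beta}\min_{j\le\beta}\ell_{ij}\tag{2}$$
on $H$, where the $\ell_{ij}$ are linear forms and repetitions are allowed.

### 2.2 Clusters and Signals

We cut a tame triangulation into small parts with the planar separator theorem.

**Theorem 2.6** ([LT80], Theorem 2). *Let a planar graph have $n$ vertices with non-negative costs of sum at most $1$, and let $0<\varepsilon\le1$. One can remove $O(\sqrt{n/\varepsilon})$ vertices so that every remaining component has cost at most $\varepsilon$.*

Take a tame triangulation with $n$ vertices and a number $t\ge1$. Use the costs $\deg(v)/(6n)$ and $\varepsilon=t/(6n)$, or remove nothing if $t>6n$. We obtain a set $S$ of vertices with
$$|S|=O(n/\sqrt t)\tag{3}$$
such that each component of the remaining graph has degree sum at most $t$. We call these components *clusters*. For a cluster $c$, let $U_c$ be the set of triangles with a vertex in $c$. Then $|c|\le t$ and $|U_c|\le t$. The sets $U_c$ are disjoint, because the vertices of a triangle are pairwise adjacent.

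For $F=\sum_vF(v)\phi_v$ define
$$G=\sum_{v\in S}F(v)\phi_v,\qquad \lambda=\sum_{v\notin S}\phi_v,\qquad \xi=\sum_{v\notin S}\phi_v\,v.$$
If $\lambda(z)>0$, exactly one cluster contributes to the last two sums, and we call it *active* at $z$. The point $\xi(z)$ lies in the cone over the same triangle as $z$. Hence $\phi_v(\xi(z))$ equals $\phi_v(z)$ for $v$ in the active cluster and vanishes for all other $v$. It follows that
$$F(z)=G(z)+F(\xi(z)),\qquad \|\xi(z)\|_1\le\lambda(z).\tag{4}$$

The following functions will tell the network which cluster is active.

**Definition 2.7.** A function $g=\sum_vg(v)\phi_v$ is a *signal* if for every cluster $c$ there is an affine function $\alpha_c:\mathbb R^3\to\mathbb R$ with $g(v)=\alpha_c(v)$ for all $v\in c$.

The functions $G$ and $\lambda$ and the coordinates of $\xi$ are signals. If we assign an arbitrary number to each cluster, then $\lambda$ times the number of the active cluster is a signal too. Signals are much simpler than $F$.

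**Lemma 2.8.** *Every signal belongs to $\mathcal T(O(|S|+1))$.*

*Proof.* On $\Sigma$ we have $\alpha_c=\sum_v\alpha_c(v)\phi_v$. On the triangles of $U_c$ this gives
$$g=\alpha_c+\sum_{v\in S}\bigl(g(v)-\alpha_c(v)\bigr)\phi_v.$$
This identity holds near every point in the relative interior of a simplex with a vertex in $c$. Every simplex that meets no cluster has all its vertices in $S$. Thus $g$ bends only along $\bigcup_{v\in S}\Gamma_v$ and the edges with both ends in $S$. By planarity there are at most $3|S|$ such edges, so Lemma 2.3 applies. ∎

## 3 Storing Data in a Network

### 3.1 Reading Linear Forms

In this section $\lambda\ge0$ is an arbitrary input, and an integer $a$ is passed to the network as $\lambda a$. If $a,b$ are integers and $|u|\le K\lambda$ for a fixed $K$, then
$$u\,\mathbb 1_{a=b}=\operatorname{ReLU}(u-K|\lambda a-\lambda b|)-\operatorname{ReLU}(-u-K|\lambda a-\lambda b|).$$
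We call this operation a *gate*. It needs constant width and two layers, and it is exact however small $\lambda$ is.

The next lemma stores one freely chosen number in almost every weight of a wide network.

**Lemma 3.1.** *Let matrices $A_{l,i,j}\in\mathbb R^{p\times d}$ be given for $1\le l\le D$, $1\le i\le r$ and $1\le j\le s$. There is a network of width $\max\{dr,ps\}+O(d+p)$ and depth $D+O(1)$ that maps*
$$(y,\lambda,\lambda l,\lambda i,\lambda i^2,\lambda j,\lambda j^2)\longmapsto A_{l,i,j}\,y$$
*for every address $(l,i,j)$, every $\lambda\ge0$ and every $y\in[0,\lambda]^d$.*

*Proof.* Take consecutive layers $h=1,\dots,D+1$ with $\max\{dr,ps\}$ *memory neurons* each. In each layer give $dr$ of them the labels $(i',a)$ with $i'\le r$, $a\le d$, and give $ps$ of them the labels $[j',b]$ with $j'\le s$, $b\le p$. A neuron may carry a label of each kind.

The weight from $(i',a)$ in layer $h$ to $[j',b]$ in layer $h+1$ is $(A_{h,i',j'})_{ba}$. All other weights between memory neurons are zero. Let $K$ exceed the sum of the absolute values of all these weights. A memory neuron in layer $h$ additionally receives each of the following terms that applies to it:
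$$\begin{aligned}
&\mathbb 1_{h=l}\,\bigl(y_a-\lambda(i-i')^2\bigr)&&\text{if it has the label }(i',a),\\
&\mathbb 1_{h=l+1}\,K\lambda\bigl(1-2(j-j')^2\bigr)&&\text{if it has the label }[j',b],\\
&-\mathbb 1_{h=l+2}\,2K^2\lambda&&\text{in every case.}
\end{aligned}$$
We carry the input through the network. After expanding the squares, all these terms for a given $h$ are fixed linear combinations of $O(d)$ gated input coordinates. We calculate those in the two layers preceding layer $h$.

Now follow the values through the memory.

- Before layer $l$, all memory neurons vanish.
- In layer $l$, the neuron $(i,a)$ has value $y_a$. All others vanish because $y_a\le\lambda$.
- In layer $l+1$, the neuron $[j',b]$ receives $(A_{l,i,j'}y)_b+K\lambda(1-2(j-j')^2)$. The first summand has modulus at most $K\lambda$. So $[j,b]$ has value $(A_{l,i,j}y)_b+K\lambda\in[0,2K\lambda]$, and all others vanish.
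- In layer $l+2$, the third term switches off all memory neurons. They remain zero afterwards.

For every $h$ and $b$, sum the neurons $[j',b]$ of layer $h$ over $j'$, apply the gate $\mathbb 1_{h=l+1}$, and add the result to a running total for $b$. This needs $O(p)$ neurons per layer. Subtracting $K\lambda$ from the $p$ totals gives $A_{l,i,j}y$. ∎

### 3.2 Evaluating Formulas

The rule for combining the values read from the memory depends on the cluster. We encode this rule in a single integer.

**Definition 3.2.** Fix $M>0$. For $u\in\mathbb R^p$ put $u_0=0$. A *formula* is an expression
$$\Phi(u)=\max_\sigma\Bigl(u_{a_\sigma}-M\sum_{(a,b)\in J_\sigma}\operatorname{ReLU}(u_a-u_b)\Bigr),$$
where $\sigma$ runs over a finite non-empty set and all indices lie in $\{0,\dots,p\}$. Its *length* is $\sum_\sigma(1+|J_\sigma|)$.

**Lemma 3.3.** *Fix $p,N,M$ and $K$. There is a network of width $O(p)$ and depth $O(N)$ with the following property. Every formula $\Phi$ of length at most $N$ has an integer code $\tau$ such that the network maps $(u,\lambda,\lambda\tau)$ to $\Phi(u)$ whenever $\lambda\ge0$ and $\|u\|_\infty\le K\lambda$.*

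*Proof.* We use three registers $X,Y,Z$, initially zero, and the instructions
$$X\leftarrow u_a,\quad X\leftarrow X-u_a,\quad Y\leftarrow u_a,\quad Y\leftarrow Y-M\operatorname{ReLU}(X),\quad Z\leftarrow Y,\quad Z\leftarrow\max\{Y,Z\},$$
together with one that does nothing. These are $q=O(p)$ instructions. A sequence of exactly $3N$ of them leaves $\Phi(u)$ in $Z$. Let $\tau$ have this sequence as its digits in base $q$.

If $0\le\tau<q^{n+1}$ is an integer, its digit $a$ in position $n$ satisfies
$$\lambda a=\sum_{b=1}^{q-1}\Bigl(\operatorname{ReLU}(\lambda\tau-bq^n\lambda+\lambda)-\operatorname{ReLU}(\lambda\tau-bq^n\lambda)\Bigr).$$
In each step we extract the leading digit in this way and replace $\lambda\tau$ by $\lambda\tau-q^n\lambda a$. We then calculate the outcomes of all $q$ instructions in parallel and select the right one with gates. The gates apply because all outcomes are bounded by $\lambda$ times a number depending only on $N,M,K$. Each step has width $O(p)$ and constant depth. ∎

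## 4 Estimates for $\mathcal E(\mathbf n)$ in the Plane

### 4.1 Calculating Signals

We first prove an estimate that loses a constant factor. Later we apply it only to signals, where this loss does not matter.

**Lemma 4.1.** *For every integer $w\ge1$, every $F\in\mathcal T(m)$ is calculated on $H$ by a network of width $O(w)$ and depth $O(1+m/w^2)$.*

*Proof.* We prove the depth bound $O(1+m/w^\gamma)$ successively for $\gamma=1,\frac32,2$. Choose a tame triangulation for $F$ with $O(m)$ vertices. Then $F$ is a sum of $O(m)$ terms of the form (2). Calculating $w$ of them at a time settles $\gamma=1$.

Assume the bound for some $\gamma\in\{1,\frac32\}$, and form clusters with $t=w$. By (3), Lemma 2.8 and the assumption, every signal can be calculated with width $O(w)$ and depth $O(1+m/w^{\gamma+1/2})$.

Pack the clusters into $O(1+m/w)$ bins with at most $2w$ vertices each. Put $p=2w\beta^2$. Let $\Psi:\mathbb R^p\to\mathbb R$ be the sum of $2w$ max-min expressions of the shape (2) in disjoint sets of variables. It needs width $O(w)$ and constant depth. For each bin there is a matrix $A\in\mathbb R^{p\times3}$, padded with zero rows, such that
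$$\sum_{v\text{ in the bin}}F(v)\phi_v(z)=\Psi(Az)\qquad\text{for }z\in H.$$
Store the matrices $(A,-A)$ using Lemma 3.1 with $d=6$, $r=w$, $s=1$ and $D=O(1+m/w^2)$.

The network first calculates the signals $G,\xi,\lambda,\lambda l,\lambda i,\lambda i^2,\lambda j,\lambda j^2$ one after another. Here $(l,i,j)$ is the address of the bin containing the active cluster. With $y=(\operatorname{ReLU}(\xi),\operatorname{ReLU}(-\xi))\in[0,\lambda]^6$ the memory returns $A\xi$, and $\Psi(A\xi)=F(\xi)$. If $\lambda=0$, both sides vanish. Adding $G$ gives $F$ by (4). The total depth is $O(1+m/w^{\gamma+1/2})$. ∎

### 4.2 The Leading Constant

The previous proof is wasteful in two ways. It spends six weights on each linear form, and it stores many forms for each linear region.

To spend only three weights, we need coordinates in which $\xi$ is non-negative. No such coordinates exist on all of $H$, but they exist on almost every cluster.

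**Lemma 4.2.** *For every cluster $c$, with at most one exception, there is an invertible matrix $B_c\in\mathbb R^{3\times3}$ with $B_cv\in[0,1]^3$ for all $v\in c$.*

*Proof.* If $0\notin\operatorname{conv}(c)$, the linear forms that are positive on $c$ form a non-empty open set. Choose three independent ones and scale them to obtain the rows of $B_c$.

Suppose that $0\in\operatorname{conv}(c)$. The boundary $\partial\Sigma$ is a square around the origin in the plane $z_3=0$, and $0\in\operatorname{conv}(c\cap\partial\Sigma)$. Hence each open arc of $\partial\Sigma\setminus c$ subtends an angle of at most $\pi$, and its convex hull misses the origin. Another cluster $c'$ meets at most one of these arcs, since otherwise a path in $c'$ would intersect a path in $c$ in the disc $\Sigma$. Therefore $0\notin\operatorname{conv}(c')$. ∎

For the second problem we return from triangles to linear regions. The boundary between two regions is determined by their affine functions, so it needs no linear form of its own.

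**Lemma 4.3.** *Let $f(x)=F(x,1)$ have at most $k$ linear regions, and form clusters in a tame triangulation for $F$. One can assign to each cluster $c$ a list of $p_c\le4t$ linear forms such that*
$$\sum_cp_c\le k+12|S|.$$
*Moreover, on the cone over $U_c$ the function $F$ is given by a formula of length $O(t^2)$ in the values of these forms. The number $M$ can be taken to be the same for all clusters.*

*Proof.* Under $z\mapsto(z_1/z_3,z_2/z_3)$, the interior of each triangle is mapped into one linear region $R$. We call it a triangle of $R$. Let $\ell_R$ be the linear form that equals $F$ on these triangles.

A *border edge* of $c$ is an edge shared by a triangle in $U_c$ and a triangle outside $U_c$. The list of $c$ consists of

- the form $\ell_R$ for each region $R$ with a triangle in $U_c$, and
- a non-zero form $\mu_e$ vanishing on $e$ for each border edge $e$ of $c$.

Since $|U_c|\le t$, we have $p_c\le4t$.

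*Counting the forms.* Let $b_c$ be the number of border edges of $c$. Both ends of a border edge lie in $S$, and each edge borders at most two clusters. Hence $\sum_cb_c\le6|S|$.

The triangles of a region are connected through common edges, because a region stays connected when finitely many points are removed. So if $R$ occurs in the list of $c$, then either all its triangles lie in $U_c$, or some border edge of $c$ has triangles of $R$ on both sides. The first case occurs at most $k$ times in total. The second occurs at most $b_c$ times for $c$. Thus $\sum_cp_c\le k+2\sum_cb_c\le k+12|S|$.

*Constructing the formula.* Fix $c$ and a region $R$ with $t_R\ge1$ triangles in $U_c$. Let $Q_R$ be the cone over these triangles. Consider an edge separating one of them from a triangle that is not among them. If it is a border edge $e$, it lies in the kernel of $\mu_e$. Otherwise it lies in the kernel of $\ell_R-\ell_{R'}$ for another region $R'$ in the list. This difference is non-zero by the maximality of linear regions.

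We obtain at most $3t_R$ planes through the origin. They cut $\mathbb R^3$ into $O(t_R^2)$ closed convex cones with $O(t_R^2)$ facets in total. The boundary of $Q_R$ lies in these planes and in $\partial H$. Hence $Q_R$ is the union of the sets $\sigma\cap H$ for some of these cones $\sigma$.

Write each such $\sigma$ as $\{\mu\le0\text{ for all }\mu\in J_\sigma\}$, with one form $\pm\mu_e$ or $\pm(\ell_R-\ell_{R'})$ per facet. Put $V_\sigma=\sum_{\mu\in J_\sigma}\operatorname{ReLU}(\mu)$. For all sufficiently large $M$ we have
$$\ell_R-F\le MV_\sigma\qquad\text{on }H.\tag{5}$$
Indeed, both sides are linear on the cones of a common triangulation, so it suffices to check its finitely many vertices. A vertex with $V_\sigma=0$ lies in $\sigma\cap H\subseteq Q_R$, where the left side vanishes. At the other vertices (5) holds for large $M$.

Choose one $M$ for all $c,R,\sigma$. Equality holds in (5) on $\sigma\cap H$, so on the cone over $U_c$ we get
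$$F=\max_{R,\sigma}\,(\ell_R-MV_\sigma).$$
This is a formula of length $O(\sum_Rt_R^2)=O(t^2)$. ∎

We can now assemble the network.

*Proof of Theorem 1.3.* We begin with the upper bound. Choose $k$ affine functions, each of which is strictly the largest on some disc, and three non-collinear points in each disc. Their maximum has $k$ linear regions, also after small perturbations. The vectors of values of these perturbed maxima at the $3k$ points contain an open subset of $\mathbb R^{3k}$.

The values of a network at these points depend on its parameters through a locally Lipschitz map $\mathbb R^{\mathcal P(\mathbf n)}\to\mathbb R^{3k}$. If $\mathcal P(\mathbf n)<3k$, its image has measure zero. Hence $3\mathcal E(\mathbf n)\le\mathcal P(\mathbf n)$.

For the lower bound we may assume that $W$ and $L$ exceed a large absolute constant, by enlarging $C$. Put
$$t=\min\{W^{1/2},L^{2/5}\},\qquad \eta=t^{-1/2},\qquad p=\lceil t^{3/2}\rceil.$$
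Then
$$t/p\le\eta,\qquad p/W=O(\eta),\qquad t^2\le\eta L.\tag{6}$$
Let $k\ge W$ and let $f$ have at most $k$ linear regions. Lemmas 2.4 and 2.5 give $F$ and a tame triangulation with $O(k)$ vertices. Form clusters with parameter $t$. If Lemma 4.2 has an exceptional cluster, move its at most $t$ vertices into $S$. The other clusters are unchanged, and $|S|=O(\eta k)$.

*Filling the memory.* Pack the lists from Lemma 4.3 into bins of capacity $p$, opening a new bin whenever the next list does not fit. Every bin except the last contains more than $p-4t$ forms. By (6), the number of bins is at most
$$1+\frac{k+12|S|}{p-4t}=(1+O(\eta))\frac kp.$$
Each bin defines a matrix in $\mathbb R^{p\times3}$. A form $\ell$ in the list of $c$ contributes the row $\ell\circ B_c^{-1}$, and unused rows are zero.

Put $W'=W-C'p$ with a large absolute constant $C'$. Store these matrices using Lemma 3.1 with $d=3$, $r=\lfloor W'/3\rfloor$ and $s=\lfloor W'/p\rfloor$. This fits into width $W$, with room to carry further signals. Since $rs=(1-O(\eta))W^2/(3p)$, we can take
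$$D\le1+(1+O(\eta))\frac{3k}{W^2}.$$
Each cluster now has the address $(l,i,j)$ of its bin. It also has a code $\tau$ for its formula from Lemma 4.3, in which the indices refer to the rows of that bin.

*Running the network.* At $z=(x,1)$ let $c$ be the active cluster. The network has three stages.

1. It calculates $G$, $y=B_c\xi$ and $\lambda,\lambda l,\lambda i,\lambda i^2,\lambda j,\lambda j^2,\lambda\tau$. These are eleven signals. By Lemma 2.8 and Lemma 4.1, with $w$ a small multiple of $W$, this fits into width $W$ and depth $O(1+\eta k/W^2)$.
2. We have $y=\sum_{v\in c}\phi_v(z)B_cv\in[0,\lambda]^3$. So the memory returns $u=A_{l,i,j}y$ in depth $D+O(1)$. The entries of $u$ include $\ell(\xi)$ for every form $\ell$ in the list of $c$, and all entries are bounded by a fixed multiple of $\lambda$.
3. The point $\xi$ lies in the cone over $U_c$. Hence Lemma 3.3 produces $F(\xi)$ with width $O(p)$ and depth $O(t^2)$. The output layer adds $G$.

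If no cluster is active, all signals except $G$ vanish and the last two stages contribute $0$. In both cases the output is $f(x)$ by (4).

By (6), there is an absolute constant $C_1$ such that the total depth is at most
$$(1+C_1\eta)\frac{3k}{W^2}+C_1\eta L.$$
This is at most $L$ for $k=\lfloor(1-2C_1\eta)W^2L/3\rfloor$. The theorem follows because $\eta\le W^{-1/4}+L^{-1/5}$ and $\mathcal P(\mathbf n)=(1+O(\eta))W^2L$. ∎

## 5 Narrow Networks

### 5.1 $1$-dimensional Input

The argument against width $2$ in [Hol23] treats a network as a composition of scalar functions, one for each layer. But a layer can pass on two numbers. The neurons $\operatorname{ReLU}(\pm x)$ provide both $x$ and $|x|$, so two layers of width $2$ calculate
$$\nu(x)=\operatorname{ReLU}\bigl(|x|+\tfrac x2\bigr)-\operatorname{ReLU}(|x|-1)=\tfrac x2+\min\{|x|,1\}.$$
This function is not monotone, and it is unbounded above and below. With it, the factorisation idea that [Hol23] uses for width $3$ works for width $2$.

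**Lemma 5.1.** *Every piecewise affine $f:\mathbb R\to\mathbb R$ is calculated by a network of width $2$, with depth bounded in terms of the number of linear regions.*

*Proof.* The functions calculated with width $2$ are closed under composition and include all functions with at most one breakpoint. They therefore include all piecewise affine homeomorphisms, whose breakpoints can be factored out one at a time.

Suppose $f$ is non-constant but constant on a linear region $J$. Then $f=g\circ h$, where $h$ has slope $0$ on $J$ and slope $1$ elsewhere, and $g$ has fewer regions. The function $h$ needs at most two neurons. So we may assume that $f$ has no constant regions.

Call a maximal interval of monotonicity a *lap*. With one lap, $f$ is a homeomorphism. With two or three laps, $f$ arises from $|x|$ or $\nu$ by composing with piecewise affine homeomorphisms on both sides: first match the extreme values and orientation, then match the laps one by one.

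If there are more laps, choose a bounded lap whose image is shortest, and let $I$ be its union with its two neighbours. The ends of $f(I)$ are the values or limits of $f$ at the ends of $I$. Let $g$ be a continuous function that equals $f$ outside $I$ and maps $I$ affinely onto $f(I)$. Let $h$ equal $(g|_I)^{-1}\circ f$ on $I$ and the identity elsewhere. Then $f=g\circ h$, where $h$ has three laps and $g$ has two laps fewer than $f$.

Induction finishes the construction. The numbers of factors and of their breakpoints are bounded in terms of the number of regions of $f$. ∎

### 5.2 $n_0$-dimensional Input

In higher dimensions only the first layer needs $2n_0$ neurons to keep the input. We use the max-min strings of Hanin and Sellke [HS17]. The lower bound starts from the count that shows an injective ReLU layer needs $2n_0$ neurons [PKL+22].

*Proof of Theorem 1.4.* Let $W\ge2n_0$. By Lemma 5.1 we may assume $n_0\ge2$, so $W\ge n_0+2$.

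Call a function a *string* if it arises from an affine function by repeatedly changing the sign or taking the maximum with an affine function $\ell$. As long as $x$ is available, one neuron per layer calculates a string, because $\max\{u,\ell\}=\operatorname{ReLU}(u-\ell)+\ell$. By Theorem 2.2 and the identity
$$\max_ia_i=\sum_{I\ne\emptyset}(-1)^{|I|+1}\min_{i\in I}a_i,$$
a function $f$ with $k$ regions is a sum of strings $g_1,\dots,g_J$ whose total length is bounded in terms of $k$.

Choose $K$ so large that
$$y_j=K(1+\|x\|_1)+g_1+\dots+g_j\ge\|x\|_1\qquad\text{for }0\le j\le J.$$
The first layer consists of the neurons $\operatorname{ReLU}(\pm x_i)$ and provides $x$ and $y_0$. Afterwards we store $(x,y_j)$ in the $n_0+1$ non-negative numbers $y_j,y_j+x_1,\dots,y_j+x_{n_0}$, while one more neuron calculates $g_{j+1}$. At the end this neuron calculates the string $K(1+\|x\|_1)$, and the output layer subtracts it from $y_J$. Hence $\mathcal E(\mathbf n)\ge k$ for large $L$.

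Now let $W<2n_0$. For a small $\delta>0$ depending only on $n_0$, consider
$$f(x)=\max\bigl\{\langle u,x\rangle/\|u\|_2:u\in\delta\mathbb Z^{n_0},\ 0<\|u\|_2\le1\bigr\}.$$
Near each of these grid points $u$, its gradient is $u/\|u\|_2$. Suppose a network of width $W$ calculates $f$. Since $f(x)=\lim_{R\to\infty}f(Rx)/R$, it still does so after all biases are set to zero.

A neuron in the first layer cannot be positive at both $x$ and $-x$. Thus at most $n_0-1$ of these neurons are positive on at least half the volume of the unit ball. Sorting these points by their sets of positive neurons gives at most $2^{2n_0-1}$ convex sets. One of them has at least $2^{-2n_0}$ times the volume of the unit ball. By convexity it contains an open ball whose radius depends only on $n_0$.

On this ball the first layer depends on at most $n_0-1$ linear forms, so the gradients of $f$ lie in a proper subspace. For small $\delta$, however, the grid points in the ball span $\mathbb R^{n_0}$. This is a contradiction. So $\mathcal E(\mathbf n)$ is smaller than the number of linear regions of $f$, for every $L$. ∎

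It remains to combine the two theorems.

*Proof of Corollary 1.4.1.* Theorem 1.4 covers $W\le3$. Theorem 1.3 gives the upper bound for all $W$, and the lower bound once $W$ and $L$ exceed an absolute constant.

For the remaining bounded widths $W\ge4$ we need $\mathcal E(\mathbf n)=\Omega(L)$. By Lemma 2.4 and Zanotti's theorem, a function with $k$ regions is a sum of $O(k)$ terms (1). These are strings of bounded length, so the preceding construction has width $4$ and depth $O(k)$. ∎
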